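# REWIND: Unbiased Scores at Certified Stopping via Slowly Drifting Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an evaluation that stops once its confidence interval is narrow still report an accurate, unbiased score? In CELEUS, the interval remains valid at the stopping time, but the score is guaranteed to be unbiased only at a fixed budget. We show that the answer is governed by the sampler's *drift* $\kappa$: the probability mass per round that it withdraws from unevaluated samples. For every sampler that depends on the set of evaluated samples, and every known stopping rule, our estimator **REWIND** is exactly unbiased and needs no additional labels. If the run lasts at least $n$ rounds, its variance is at most $\sigma^2/n+8B^2\kappa^{2/3}$, where $\sigma^2$ and $B$ are the variance and range of the first signal. A companion bound covers arbitrary stopping distributions. The exponent $2/3$ is optimal among all unbiased estimators, and unbiasedness is guaranteed to cost only a constant factor up to budget $n$ exactly when $\kappa=O(n^{-3/2})$. The samplers used by CELEUS have zero drift, although its probability-floor assumption alone permits the worst case. The main tool extends Hoeffding's comparison of sampling with and without replacement to all zero-drift samplers.

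## 1 Introduction

CELEUS, due to Zhou et al. [1], certifies the risk of a language model by drawing samples from a fixed pool, without replacement and with unequal probabilities. It stops when an anytime-valid confidence interval (CI) reaches a target width. Beside the CI it reports a weighted score $\hat R_\tau$, and its authors point out that this score need not be unbiased at a data-dependent time $\tau$.

Such bias can be substantial. Sample binary losses uniformly from a very large pool with error rate $1/n$. Stop after $n$ rounds if no error has appeared, and after $2n$ rounds otherwise. The expected reported error is the true error times $1-\frac12(1-1/n)^n\approx0.82$. Averaging over many tasks does not remove this optimism.

The classical remedy is to take the conditional expectation of a one-sample estimator given the unordered data [2–5]. This gives unbiasedness, but it gives accuracy only if the unordered data reveal little about which sample came first. Both the stopping rule and the sampler can leak that information. The draws of CELEUS are not exchangeable, so symmetry does not control the second leak.

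We therefore ask: **how quickly may a sampler change its probabilities if the stopped score is to be both unbiased and accurate?**

**Key Idea.** Suppose that no unevaluated sample ever loses probability. Then two consecutive draws can be swapped without changing the evaluated set. Repeating the swap produces $n$ independent copies of the first draw, each of which is indistinguishable from the true first draw given that set. If mass $\kappa$ is withdrawn per round, each swap fails with probability at most $2\kappa$.

**Technical Contributions.** We prove this coupling and derive the $\kappa^{2/3}$ variance bound from it (Thms. 3 and 4). We then bound the effect of an arbitrary stopping rule (Thms. 5 and 6). Finally, we prove a matching lower bound for every unbiased estimator, using a nearly uniform sampler and a single interim look (Thm. 7). The practical and oracle samplers of CELEUS have $\kappa=0$ (Thm. 2), so the positive results require no change to their draws, stopping times or CIs.

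## 2 Unbiased Scores at Stopping: Setup and Overview

Fix a pool with losses $\ell_j\in[0,1]$ and known surrogate scores $\tilde\ell_j\in[0,1]$, for $j\in[N]$. The target is $R_N=\frac1N\sum_j\ell_j$. Probabilities are conditional on the pool unless stated otherwise.

Round $t$ selects a new index $i_t$ and reveals its loss. Write $I_t=\{i_1,\dots,i_t\}$ and $C+z=C\cup\{z\}$. Throughout, the sampler is **set-dependent**:
$$
\mathbb P(i_{t+1}=j\mid i_1,\dots,i_t)=q(j\mid I_t).
$$
The known function $q(\cdot\mid C)$ may use label-free information and the losses in $C$. We require $q(j\mid\varnothing)>0$ for all $j$. The sampler has **floor** $\beta$ if $q(j\mid C)\ge\beta/(N-|C|)$ for all $j\notin C$, which is Assumption 2 of [1].

A **stopping rule** is a known, possibly randomized, function of the ordered history and its losses. It gives a time $1\le\tau\le N$. The width-based rule of CELEUS is one example. In the analysis only, we let the sampler continue after $\tau$.

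**Definition 1 (drift).** The drift of the sampler is
$$
\kappa=\max_{|C|\le N-2}\ \sum_{z\notin C}q(z\mid C)\sum_{j\notin C+z}\bigl(q(j\mid C)-q(j\mid C+z)\bigr)_+ .
$$
Redistributing the mass of the sample just drawn causes no drift. Only mass taken from the other remaining samples counts.

The first inferential signal of CELEUS is $\hat S_1=\xi_{i_1}$, where
$$
\xi_j=\frac1N\sum_{k=1}^N\tilde\ell_k+\frac{\ell_j-\tilde\ell_j}{Nq(j\mid\varnothing)} .
$$
Its mean is $R_N$. Put $\sigma^2=\operatorname{Var}(\hat S_1)$ and $B=\max_j\xi_j-\min_j\xi_j$. Then $\sigma\le B/2$, and a floor gives $B\le2/\beta$.

Our benchmark is the mean $\bar\xi_n$ of $n$ independent copies of $\hat S_1$, which has variance $\sigma^2/n$. We reach it through Murthy's fixed-time estimator [4],
$$
M_t=\mathbb E[\hat S_1\mid I_t].
$$
Since $(I_t)$ is a Markov chain, $(M_t)$ is a reverse martingale with $M_1=\hat S_1$ and $M_N=R_N$. We first compare $M_n$ with $\bar\xi_n$, and then compare the stopped estimator with $M_\tau$.

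## 3 The REWIND Estimator

**Definition.** Set $g(\{j\})=\xi_j$. For a set $I$ of size $t\ge2$ that the run can reach, set
$$
g(I)=\sum_{j\in I}\mathbb P(i_t=j\mid I_t=I,\ \tau\ge t)\;g(I\setminus\{j\}). \tag{1}
$$
REWIND reports
$$
\widetilde R=g(I_\tau).
$$
In words, it guesses which sample was drawn last, given that the run had not already stopped, and removes that sample. It repeats this until one sample remains, and reports the expected first-round signal of the survivor.

**No additional labels.** The probabilities in (1) are obtained by replaying the sampler and the stopping rule on orderings of $I$. They involve only losses that have already been observed. App. A.2 gives a Monte Carlo version that remains exactly unbiased.

**Example.** Under the rule in Sec. 1, with zero surrogate scores, REWIND reports $0$ at round $n$. After $2n$ rounds with $e$ errors, it reports
$$
\frac{e}{2n}\Big/\left(1-\binom ne\Big/\binom{2n}e\right).
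$$
The relative correction decays exponentially in $e$.

## 4 Theoretical Analysis

All proofs are in App. B.

**Unbiasedness.** The first guarantee places no condition on the drift.

**Theorem 1.** *For every stopping rule and every pool, $\mathbb E\widetilde R=R_N$. Moreover, $\operatorname{Var}(\widetilde R)\le\operatorname{Var}(g(I_{\tau\wedge n}))$ for every $n\le N$.*

If the pool is an i.i.d. sample, $\widetilde R$ is therefore also unbiased for the population risk.

**The samplers of CELEUS.** The practical rule of [1] is a floor mixture, and its variance-optimal oracle is a water-filling rule. Both use scores fixed before evaluation.

**Theorem 2.** *Fix scores $s_j\ge0$ and $\beta\in(0,1]$, and write $m=N-|C|$. The samplers*
$$
q(j\mid C)=\frac\beta m+(1-\beta)\frac{s_j}{\sum_{k\notin C}s_k}
\qquad\text{and}\qquad
q(j\mid C)=\max\Bigl\{\frac\beta m,\frac{s_j}{\eta_C}\Bigr\}
$$
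*have zero drift. Here $\eta_C$ normalizes the distribution, and both samplers are uniform when all remaining scores vanish.*

**Hidden independent copies.** The next theorem takes the place of exchangeability.

**Theorem 3.** *The run can be coupled with i.i.d. indices $Z_1,\dots,Z_N\sim q(\cdot\mid\varnothing)$ so that, for all $m\le n\le N$,*
$$
\mathrm{TV}\bigl(\operatorname{Law}(Z_m,I_n),\ \operatorname{Law}(i_1,I_n)\bigr)\le2\kappa(m-1).
$$
*Consequently, with $\bar\xi_n=\frac1n\sum_{m\le n}\xi_{Z_m}$,*
$$
\mathbb E\bigl|M_n-\mathbb E[\bar\xi_n\mid I_n]\bigr|\le B\kappa(n-1). \tag{2}
$$
*In particular, if $\kappa=0$, then $\mathbb E\varphi(M_n)\le\mathbb E\varphi(\bar\xi_n)$ for every convex $\varphi$.*

For uniform sampling, the last assertion is Hoeffding's comparison theorem [6]. Although the error in (2) grows with $n$, its effect on the variance stays bounded.

**Theorem 4.** *For every $p\in[2,3)$ there is a constant $G_p$ such that, for all $n\le N$,*
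$$
\mathbb E|M_n-R_N|^p\le\mathbb E|\bar\xi_n-R_N|^p+G_pB^p\kappa^{p/3}.
$$
*One may take $G_2=8$.*

**The effect of stopping.** Write $d_t=M_t-M_{t+1}$ and $v_t=\mathbb E[d_t^2\mid I_{t+1}]$.

**Theorem 5.** *For every stopping rule with $\tau\le n$,*
$$
\mathbb E(\widetilde R-M_\tau)^2\le2\,\mathbb E\sum_{t=\tau}^{n-1}\frac{d_t^2+2v_t}{3}.
$$

For a deterministic $\tau$ and $n=N$, the expectation on the right equals $\operatorname{Var}(M_\tau)$. In this sense, removing the stopping bias moves the estimate by at most $\sqrt2$ standard errors.

**Accuracy at stopping.** Combining these results gives the main upper bound.

**Theorem 6.** *Fix a sampler, a stopping rule, a pool and any $n\le N$.*

*(i) If $\tau\ge n$ almost surely on this pool, then*
$$
\operatorname{Var}(\widetilde R)\le\frac{\sigma^2}n+8B^2\kappa^{2/3}.
$$

*(ii) In general, for every $r>3$ there is a constant $K_r$ such that*
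$$
\sqrt{\operatorname{Var}(\widetilde R)}\le\frac\sigma{\sqrt n}+K_rB\Bigl(\kappa^{1/3}+\bigl\|\tau^{-1}\mathbf 1\{\tau<n\}\bigr\|_r^{1/2}\Bigr).
$$
*When $\kappa=0$, every $r>1$ is allowed.*

The estimator does not depend on $n$, so $n$ may be chosen separately for each pool. For the samplers of CELEUS, taking $n=N$ gives $\operatorname{Var}(\widetilde R)=O(B^2\|1/\tau\|_r)$ under every stopping rule.

The leading constant is also preserved. Consider a sequence of problems with $n\to\infty$ in which $B/\sigma$ is bounded, $\kappa=o(n^{-3/2})$, $\tau/n\to1$ in probability, and $(n/\tau)^r$ is uniformly integrable for an allowed $r$. Applying (ii) at $\lfloor(1-\delta)n\rfloor$ and letting $\delta\downarrow0$ gives
$$
\operatorname{Var}(\widetilde R)\le(1+o(1))\,\sigma^2/n .
$$

**Optimality.** No other unbiased estimator avoids the drift term.

**Theorem 7.** *Let $w\ge2$, $d=w^2$ and $6d\le k<n$ be integers. For all sufficiently large $N$, there are a sampler and a stopping rule on pools with binary losses such that:*

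- *the sampler starts uniformly, has floor $1-1/d$, and has drift at most $4d^{-3/2}$;*
- *the stopping time takes only the values $k$ and $n$;*
- *every estimator that is unbiased on all these pools satisfies*
$$
\sqrt{d\,V}+\sqrt{k\,V_n}\ \ge\ \frac19 .
$$

*Here $V$ is its largest variance over all pools, and $V_n$ is its largest variance over pools on which $\tau=n$ almost surely.*

The obstruction comes from unbiasedness. With zero surrogate scores, $B\le1$, and [1, proof of Thm. 2] gives $\operatorname{Var}(\hat R_t)\le1/(\beta t)$. The uncorrected score $\hat R_\tau$ thus has mean squared error $O(1/k)$ on all pools and $O(1/n)$ on those with $\tau=n$.

Theorem 7 has two consequences. Given $\kappa\in(0,1]$, take $w=\lceil(4/\kappa)^{1/3}\rceil$, so that $d\asymp\kappa^{-2/3}$.

*The exponent is optimal.* Fix $A\ge1$, and put $K=\lceil648A\rceil$, $k=Kd$ and $n\ge Kk$. Then
$$
V\ge\frac Ak+\frac1{648\,d}
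\qquad\text{or}\qquad
V_n\ge\frac An+\frac1{648\,Kd}.
$$
Hence the term $\kappa^{2/3}$ in Thm. 6(i) cannot be replaced by $o(\kappa^{2/3})$, even if the first term is multiplied by an arbitrary constant.

*The threshold is $n^{-3/2}$.* Suppose we want, for every $m\le n$, variance at most $AB^2/m$ on each pool where $\tau\ge m$ almost surely. REWIND achieves this with $A=\frac14+8(\kappa n^{3/2})^{2/3}$. When $\kappa n^{3/2}$ is large, Thm. 7 with $k=\lceil\sqrt{dn}\rceil$ forces $A\gtrsim(\kappa n^{3/2})^{1/3}$ for every unbiased estimator. A bounded $A$ can therefore be guaranteed if and only if $\kappa=O(n^{-3/2})$.

## 5 Conclusion

The worst-case cost of reporting an unbiased score at stopping is an additive variance of order $\kappa^{2/3}$. CELEUS avoids this cost because it freezes its acquisition scores, so no remaining sample ever loses probability. A probability floor is enough to keep the CI valid when the sampler learns from observed losses. It is not enough to ensure that an accurate unbiased score exists.

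## A Additional discussions

### A.1 Related work

**Active evaluation.** The estimators in [7–9] are unbiased at a fixed budget. The methods in [1, 10, 11] give intervals that remain valid at stopping. Neither guarantee yields an unbiased stopped score.

**Estimation after stopping.** When stopping depends only on the current set, (1) is the estimator of Girshick, Mosteller and Savage, Blackwell, and Murthy [2–5]. Our reduction of order-dependent rules to that case follows Bahadur's use of transitive sufficient statistics [12]. Bowden and Trippa [13] apply Rao–Blackwellization to adaptive trials, and Ting [14] obtains unbiased estimators for adaptive threshold samplers. Shin, Ramdas and Rinaldo [15] bound the risk of the biased sample mean. Theorem 1 is thus classical in substance. Our contribution concerns accuracy, and we know of no published upper or lower bound in terms of sampler drift.

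**Sampling with and without replacement.** For draws proportional to fixed weights, $\operatorname{Var}(M_n)\le\sigma^2/n$ goes back to Raj and Murthy [4, 16]; see also [17]. Such a sample consists of the distinct values of one i.i.d. sequence, a representation also used in [18]. The floor mixture and water-filling rules generally have no such representation. Theorem 3 covers them and allows positive drift. Zero drift corresponds to the condition called *regularity* in stochastic choice theory.

**Proof techniques.** In reverse time, our stopping time becomes a last passage time. Theorem 5 draws on the theory of martingales at such times [19, 20], together with a weighted Cauchy–Schwarz argument in the style of Fefferman's inequality. The last step of Thm. 7 is a conditional form of the Chapman–Robbins argument [21].

### A.2 Remarks on implementation

Exact evaluation of (1) requires enumeration. A Monte Carlo version starts from the observed ordered list. At length $t$, apply a fixed number of Metropolis steps that propose uniformly random reorderings and target the law of the order given $I_t$ and $\tau\ge t$. Delete the last entry and repeat. Output $\xi_j$ for the survivor $j$.

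By downward induction, the list at length $t$ has the law of $(i_1,\dots,i_t)$ restricted to $\{\tau\ge t\}$. Each replicate is therefore exactly unbiased, however few steps are used. The average of the replicates converges to $\widetilde R$ as the numbers of steps and replicates grow.

## B Detailed Proofs

### B.1 Standard inequalities

We use three facts.

**(H)** Hoeffding's inequality [6] gives $\mathbb P(|\bar\xi_t-R_N|>s)\le2e^{-2ts^2/B^2}$. In particular, $\|\bar\xi_t-R_N\|_p\le c_pB/\sqrt t$ for a constant $c_p$.

**(M)** Let $X_0=0,X_1,\dots,X_u$ be a martingale with increments $\Delta_i$, and let $p\ge2$. The maximal, square-function and conditional square-function inequalities [22] give
$$
\Bigl\|\max_iX_i^2+\sum_i\Delta_i^2+\sum_i\mathbb E[\Delta_i^2\mid\text{past}]\Bigr\|_{p/2}\le c_p'\|X_u\|_p^2 .
$$

**(E)** For $z\ge0$ and $y>0$,
$$
z\log(z/y)-z+y\ge\frac{3(z-y)^2}{2(z+2y)}.
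$$
To see this, put $u=z/y$. The function $(2u+4)(u\log u-u+1)-3(u-1)^2$ and its derivative vanish at $1$, and its second derivative is $4(\log u+1/u-1)\ge0$.

### B.2 Proof of Theorem 1

**Step 1: Remove the dependence on the order.** For $|I|=t$, let
$$
\mu(I)=\mathbb P(I_t=I,\ \tau\ge t),\qquad h(I)=\mathbb P(\tau=t\mid I_t=I,\ \tau\ge t),
$$
with $h(I)=1$ if $\mu(I)=0$. Take i.i.d. uniform variables $\zeta_t$ on $[0,1]$, independent of the run. Say that an *alarm* occurs at $t$ if $\zeta_t\le h(I_t)$, and let $\tau'$ be the first alarm time.

Set-dependence gives
$$
\mathbb P(I_t=C,\ \tau>t,\ i_{t+1}=j)=\mu(C)(1-h(C))\,q(j\mid C).
$$
The same recursion holds for $\tau'$, with the same initial values. By induction, the two rules have the same $\mu$, the same function $g$, and the same law of the final set.

**Step 2: Identify the conditional expectation.** Given $I_t=I$ and $\tau'\ge t$, the variables $(\zeta_u,i_{u+1})_{u\ge t}$ are independent of $i_1$. Induction on (1) therefore gives
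$$
g(I)=\mathbb E[\hat S_1\mid I_t=I,\ \tau'\ge t].
$$
The same independence gives
$$
g(I_{\tau'})=\mathbb E[\hat S_1\mid I_{\tau'}],\qquad
g(I_{\tau'\wedge n})=\mathbb E[\hat S_1\mid I_{\tau'\wedge n},I_{\tau'}]. \tag{3}
$$
Both assertions follow from the tower property and Jensen's inequality. ∎

### B.3 Proof of Theorem 2

For the mixture, removing a sample increases $\beta/m$ and does not increase the sum of the remaining scores. If that sum stays positive, no remaining probability decreases.

For water-filling, remove $z$ and temporarily keep the old normalizer. Then
$$
\sum_{j\notin C+z}\max\Bigl\{\frac\beta{m-1},\frac{s_j}{\eta_C}\Bigr\}
\le1-q(z\mid C)+(m-1)\Bigl(\frac\beta{m-1}-\frac\beta m\Bigr)\le1,
$$
because $q(z\mid C)\ge\beta/m$. If a positive score remains, the new normalizer can be taken to be at most $\eta_C$. Again no remaining probability decreases.

Finally, suppose that all scores outside $C+z$ vanish. Under either sampler, these $m-1$ samples had equal probabilities, each at most $1/(m-1)$. Their new probabilities equal $1/(m-1)$. ∎

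### B.4 Proof of Theorem 3

**Step 1: Attach a copy to each draw.** For $q(z\mid C)>0$, let $\Pi_{C,z}$ be the maximal-coupling kernel from $q(\cdot\mid C)$ to $q(\cdot\mid C+z)$. It keeps $j$ with probability $\min\{1,q(j\mid C+z)/q(j\mid C)\}$. Otherwise it draws from the normalized positive part of $q(\cdot\mid C+z)-q(\cdot\mid C)$. In particular, it always replaces $z$.

For each set $C\ne[N]$ that the sampler can reach, we define a law $\nu_C$ on pairs, with marginals $q(\cdot\mid\varnothing)$ and $q(\cdot\mid C)$. Let $\nu_\varnothing$ be the law of $(i_1,i_1)$. Let $\nu_{C,z}$ be obtained from $\nu_C$ by applying $\Pi_{C,z}$ to the second coordinate. For $|I|=t$, put
$$
\nu_I=\sum_{z\in I}\mathbb P(i_t=z\mid I_t=I)\ \nu_{I\setminus\{z\},z}. \tag{4}
$$
The marginals are correct by induction.

Given the whole past, draw $(Z_t,i_t)$ from $\nu_{I_{t-1}}$. Then $(i_t)$ follows the sampler and the $Z_t$ are i.i.d. The chain $(I_t)$ remains Markov when the earlier $Z_t$ are included in the past.

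**Step 2: Swap consecutive draws.** Let $C$ have the law of $I_{t-1}$. Given $C$, draw $(u,j)$ and $(u',j')$ independently from $\nu_C$. Then draw
$$
k\sim\Pi_{C,j'}(j,\cdot),\qquad k'\sim\Pi_{C,j}(j',\cdot).
$$
If $j=j'$, these laws agree and we take $k=k'$.

Given $(C,u,j)$, the index $k'$ has law $q(\cdot\mid C+j)$. Hence
$$
(u,\ C+j+k')\ \overset d=\ (Z_t,I_{t+1}).
$$
Also, $(C,j')$ has the law of $(I_{t-1},i_t)$, and given $(C,j')$ the pair $(u,k)$ has law $\nu_{C,j'}$. By (4),
$$
(u,\ C+j'+k)\ \overset d=\ (Z_{t+1},I_{t+1}).
$$
The two sets coincide if $j=j'$. They also coincide if $j\ne j'$, $k=j$ and $k'=j'$. By Definition 1, each of the events $\{j\ne j',\,k\ne j\}$ and $\{j\ne j',\,k'\ne j'\}$ has probability at most $\kappa$. The two laws are therefore within $2\kappa$ in total variation.

**Step 3: Average the copies.** By the Markov property, the same bound holds with $I_{t+1}$ replaced by $I_n$, for any $n\ge t+1$. Since $Z_1=i_1$, the triangle inequality proves the first assertion.

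Let $c$ be the midpoint of the range of $\xi$. For $|f|\le1$, the function $(j,I)\mapsto(\xi_j-c)f(I)$ has oscillation at most $B$. Thus
$$
\mathbb E\bigl|M_n-\mathbb E[\xi_{Z_m}\mid I_n]\bigr|\le2B\kappa(m-1).
$$
Averaging over $m\le n$ gives (2). For $\kappa=0$, conditional Jensen gives the convex comparison. ∎

### B.5 Proof of Theorem 4

The cases $B=0$ and $\kappa=0$ are immediate. Otherwise normalize $B=1$, and write $e_t(s)=\mathbb E(|\bar\xi_t-R_N|-s)_+$.

The function $x\mapsto(|x-R_N|-s)_+$ is convex and 1-Lipschitz. For $t\le n$, the reverse martingale property and (2) give
$$
\mathbb E(|M_n-R_N|-s)_+\le\mathbb E(|M_t-R_N|-s)_+\le e_t(s)+\kappa(t-1). \tag{5}
$$

We use a different $t$ at each level $s$. Put $a=\kappa^{1/3}$ and $\rho=(p+1)/2$, so that $p-1<\rho<2$. For $s=ay$, let
$$
t(s)=\bigl\lceil a^{-2}\min\{1,y^{-\rho}\}\bigr\rceil .
$$
Applying (5) with $t=\min\{n,t(s)\}$ yields
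$$
\mathbb E(|M_n-R_N|-s)_+\le e_n(s)+e_{t(s)}(s)+a\min\{1,y^{-\rho}\}. \tag{6}
$$

If $y\le1$, then $e_{t(s)}(s)\le1/(2\sqrt{t(s)})\le a/2$. If $y>1$, then $t(s)s^2\ge y^{2-\rho}$. Integrating (H) gives $e_t(s)\le e^{-2ts^2}/(2ts)$, and hence
$$
e_{t(s)}(s)\le\tfrac a2\,y^{\rho-1}\exp(-2y^{2-\rho}).
$$

Now integrate (6) using $|x|^p=p(p-1)\int_0^\infty s^{p-2}(|x|-s)_+\,ds$. The first term gives $\mathbb E|\bar\xi_n-R_N|^p$. The other terms give at most $a^p$ times
$$
p(p-1)\left[\frac32\int_0^1y^{p-2}\,dy+\int_1^\infty y^{p-2}\Bigl(y^{-\rho}+\tfrac12y^{\rho-1}e^{-2y^{2-\rho}}\Bigr)dy\right].
$$
This is finite because $p-1<\rho<2$. For $p=2$, it is at most $2(\frac32+2+\frac14)<8$. ∎

### B.6 Proof of Theorem 5

By the Markov property, both sides are determined by $g$ and the law of $I_\tau$. We may therefore use the alarm rule of App. B.2, which always has an alarm at $n$.

**Step 1: Express the error through reverse increments.** Let $\mathcal G_t=\sigma(I_u,\zeta_u:u\ge t)$. Then $M_t=\mathbb E[\hat S_1\mid\mathcal G_t]$ and $v_t=\mathbb E[d_t^2\mid\mathcal G_{t+1}]$. Define
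$$
z_t=\mathbb P(\tau\le t\mid\mathcal G_t),\qquad y_t=\mathbb E[z_t\mid\mathcal G_{t+1}],\qquad y_0=0.
$$
Let $F_t$ be the value of $g(I_u)-M_u$ at the first alarm time $u\ge t$, with $g$ extended arbitrarily to sets where it is undefined. Then $F_t$ is $\mathcal G_t$-measurable and $F_1=\widetilde R-M_\tau$.

By (3), $\mathbb EF_1^2=\mathbb E[F_1(M_1-M_\tau)]$. We also have $M_1-M_\tau=\sum_{t<\tau}d_t$, and $F_1=F_{t+1}$ on $\{\tau>t\}$. Since $\mathbb E[d_t\mid\mathcal G_{t+1}]=0$,
$$
\mathbb EF_1^2=\sum_{t<n}\mathbb E[F_{t+1}(1-z_t)d_t]=\sum_{t<n}\mathbb E[F_{t+1}(y_t-z_t)d_t]. \tag{7}
$$

**Step 2: Telescope an entropy.** Put $\Phi(z)=z\log z-z+1$ and $\omega_t=(z_t+2y_t)/3$. By (E), with the convention $0/0=0$,
$$
\mathbb E\bigl[(z_t-y_t)^2/\omega_t\mid\mathcal G_{t+1}\bigr]\le2\bigl(\mathbb E[\Phi(z_t)\mid\mathcal G_{t+1}]-\Phi(y_t)\bigr).
$$
If there is an alarm at $t$, then $z_t=1$ and $\Phi(z_t)=0$. If there is none, then $z_t=y_{t-1}$ and $F_{t+1}=F_t$. As $\Phi\ge0$, in both cases
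$$
F_{t+1}^2\Phi(z_t)\le F_t^2\Phi(y_{t-1}).
$$
Summing over $t$ and using $\Phi(y_0)=1$ gives
$$
\sum_{t<n}\mathbb E\bigl[F_{t+1}^2(z_t-y_t)^2/\omega_t\bigr]\le2\,\mathbb EF_1^2. \tag{8}
$$

**Step 3: Conclude.** Cauchy–Schwarz in (7), followed by (8), gives $\mathbb EF_1^2\le2\sum_{t<n}\mathbb E[\omega_td_t^2]$. The theorem follows because
$$
\mathbb E[z_td_t^2]=\mathbb E[\mathbf 1\{\tau\le t\}d_t^2],\qquad
\mathbb E[y_td_t^2]=\mathbb E[\mathbf 1\{\tau\le t\}v_t].
$$
∎

### B.7 Proof of Theorem 6

If $\tau\ge n$ almost surely, then $g(I_n)=M_n$. Part (i) follows from Thms. 1 and 4.

For (ii), choose $p>2$ such that $b=r(1-2/p)>1$. If $r>3$, we can choose $p<3$. Below, $K$ denotes constants depending only on $r$.

If $\kappa>0$, we may replace $n$ by $\min\{n,\lceil\kappa^{-2/3}\rceil\}$. This increases $\sigma/\sqrt n$ by at most $B\kappa^{1/3}$ and does not increase
$$
\Lambda=\|\tau^{-1}\mathbf 1\{\tau<n\}\|_r .
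$$
For every $m<n$, we now have $\kappa^{1/3}\le m^{-1/2}$. By (H) and Thm. 4, or Thm. 3 when $\kappa=0$,
$$
\|M_m-R_N\|_p\le KB/\sqrt m .
$$
Applying (M) in reverse time shows that
$$
Y_m=\max_{t\ge m}(M_t-R_N)^2+\sum_{t=m}^{N-1}(d_t^2+v_t)
$$
satisfies $\|Y_m\|_{p/2}\le KB^2/m$.

Let $m$ range over the powers of two below $n$, and put $E_m=\{m\le\tau<\min(2m,n)\}$. Theorem 1, followed by Thm. 5 for the rule $\tau\wedge n$, gives
$$
\sqrt{\operatorname{Var}(\widetilde R)}\le\|M_n-R_N\|_2+(1+\sqrt2)\Bigl(\sum_m\mathbb E[Y_m\mathbf 1_{E_m}]\Bigr)^{1/2}.
$$
Markov's inequality gives $\mathbb P(E_m)\le\min\{1,(2m\Lambda)^r\}$. By Hölder's inequality,
$$
\sum_m\mathbb E[Y_m\mathbf 1_{E_m}]\le KB^2\sum_m\frac{\min\{1,(2m\Lambda)^b\}}m\le KB^2\Lambda .
$$
The last step sums two geometric series, split at $m=1/(2\Lambda)$, and uses $b>1$. Theorem 4 with $p=2$ bounds the remaining term. ∎

### B.8 Proof of Theorem 7

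The sampler will use an approximate running total to select a special sample, whose loss decides whether the run stops. Unbiasedness will then force the estimator to have the same conditional mean, given that approximate total, whether or not the run continues.

**Step 1: The sampler and the rule.** Reserve samples $z_b$, for $-k\le b\le k+w$, and call them *switches*. All other samples are *ordinary*. Put
$$
\lambda_t=d^{-2}\bigl(d-|t-(k-d)|\bigr)_+ .
$$
These numbers vanish outside $k-2d<t<k$, sum to $1$, are at most $1/d$, and change by at most $d^{-2}$ per step.

Suppose that $C$ has size $t$ and contains no switch. Let $D(C)=\sum_{j\in C}(2\ell_j-1)$. With probability $\lambda_t$, the sampler makes a *targeted draw* of $z_{D(C)+U}$, where $U$ is uniform on $\{0,\dots,w-1\}$. Otherwise it draws uniformly from the remaining pool. Once $C$ contains a switch, all draws are uniform.

The rule stops at round $k$ if a switch with loss $1$ has been drawn by then. Otherwise it stops at round $n$.

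The floor is $1-1/d$. An ordinary draw shifts the window of targeted switches by one place and changes $\lambda_t$ by at most $d^{-2}$. It therefore withdraws mass at most $1/(dw)+d^{-2}$. Drawing the first switch withdraws at most $1/d$, and has probability at most $2/d$ when $\lambda_t>0$ and $N$ is large. Thus
$$
\kappa\le d^{-3/2}+3d^{-2}\le4d^{-3/2}.
$$

**Step 2: Unbiasedness links stopping and continuing.** Let $T$ be unbiased on all binary pools. We may assume $V\le1$, so that $\mathbb ET^2\le2$ on every pool. All $o(1)$ terms below refer to $N\to\infty$ and are uniform over such $T$.

Make the ordinary losses i.i.d. Bernoulli$(\theta)$. Write $\mathbb E_\theta^{\rm off}$ when all switches have loss $0$, $\mathbb E_\theta^{\rm on}$ when all have loss $1$, and $\mathbb E_\theta^b$ when only $z_b$ has loss $1$. Since $R_N\to\theta$ in $L^2$,
$$
\mathbb E_\theta^{\rm on}(T-\theta)^2\le V+o(1),\qquad
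\mathbb E_\theta^{\rm off}(T-\theta)^2\le V_n+o(1). \tag{9}
$$

Let $A_b$ be the event that $z_b$ is drawn by a targeted draw and is the only switch in the first $k$ rounds. Put $A=\bigcup_bA_b$. A uniform draw selects a switch within $n$ rounds with probability $O(1/N)$. Consequently,
$$
\mathbb P(A)\ge1-e^{-1}-o(1),
$$
and this probability does not depend on the losses.

Couple the runs under "off" and "$b$" using the same randomness. They agree unless $z_b$ is drawn, and it is drawn outside $A_b$ with probability $O(1/N)$. Their pool risks differ by $1/N$. Unbiasedness and Cauchy–Schwarz give
$$
\mathbb E_\theta^{\rm off}[T\mathbf 1_{A_b}]=\mathbb E_\theta^b[T\mathbf 1_{A_b}]+o(1)=\mathbb E_\theta^{\rm on}[T\mathbf 1_{A_b}]+o(1). \tag{10}
$$
The second equality holds because the runs under "$b$" and "on" have the same transcript on $A_b$. The probability of $A_b$ is the same in all three cases.

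**Step 3: Change the Bernoulli parameter.** Put
$$
\gamma=k^{-1/2},\qquad\eta=\tfrac12\tanh\gamma,\qquad\theta_\pm=\tfrac12\pm\eta,\qquad c=\cosh^{k-1}\gamma\le e^{1/2}.
$$
On $A$, the first $k$ rounds contain $k-1$ ordinary samples. Let $D_t$ be the sum of the first $t$ of their signs $2\ell_j-1$. Let $H$ count those drawn before the switch, so that $k-2d<H\le k-1$. Given $A$, the signs are i.i.d. and independent of $(H,U)$.

The selected switch has index $b^*=D_H+U$. Define
$$
W=D_{k-1}-b^*,\qquad f_\pm=c\,e^{\mp\gamma b^*}\mathbf 1_A .
$$
On $A$, the likelihood ratio of the first $k$ rounds under $\theta_\pm$ relative to $1/2$ is $e^{\pm\gamma D_{k-1}}/c$. Summing (10) with the weights that define $f_\pm$ gives
$$
\mathbb E^{\rm off}_{\theta_\pm}[(T-\theta_\pm)f_\pm]=\mathbb E^{\rm on}_{1/2}\bigl[(T-\theta_\pm)e^{\pm\gamma W}\mathbf 1_A\bigr]+o(1).
$$
The difference of the two expectations on the right is
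$$
2\,\mathbb E^{\rm on}_{1/2}\bigl[(T-\tfrac12)\sinh(\gamma W)\mathbf 1_A\bigr]-2\eta\,\mathbb E_{1/2}\bigl[\cosh(\gamma W)\mathbf 1_A\bigr].
$$
Using $\cosh\ge1$, Cauchy–Schwarz and (9), we obtain
$$
\eta\,\mathbb P(A)\le\sqrt{V\,\mathbb E_{1/2}[\sinh^2(\gamma W)\mathbf 1_A]}+\max_\pm\sqrt{V_n\,\mathbb E_{\theta_\pm}f_\pm^2}+o(1). \tag{11}
$$

**Step 4: Bound the two moments.** Under $\theta=1/2$, and given $(A,H,U)$, the variable $W+U$ is a sum of at most $2d$ independent symmetric signs. Since $\cosh x\le e^{x^2/2}$, $U^2\le d$ and $6d\le k$,
$$
\mathbb E_{1/2}[\sinh^2(\gamma W)\mathbf 1_A]\le\tfrac12\bigl(e^{6d/k}-1\bigr)\le6d/k .
$$
Likewise, $D_{k-1}-2b^*+2U$ is a sum of $k-1$ independent symmetric signs. Hence
$$
\mathbb E_{\theta_\pm}f_\pm^2=c\,\mathbb E_{1/2}\bigl[e^{\pm\gamma(D_{k-1}-2b^*)}\mathbf 1_A\bigr]\le c^2e^{2\gamma w}\le e^{1+2/\sqrt6}<6.25 .
$$
Because $k\ge24$, we have $\eta\ge0.49/\sqrt k$. Multiplying (11) by $\sqrt k$ now gives
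$$
0.3\le2.5\bigl(\sqrt{dV}+\sqrt{kV_n}\bigr)+o(1).
$$
Since $0.3/2.5>1/9$, the theorem follows for large $N$. ∎

## C Limitations and discussion

Unlike an anytime-valid CI, REWIND must know the stopping rule. Its guarantees cover set-dependent samplers, and Thm. 2 treats the $10^{-12}$ numerical safeguard of [1] as zero. The benchmark $\sigma^2/n$ omits the finite-population correction, so it is conservative when much of the pool is evaluated. We do not prove a polynomial running time for approximating (1), and we report no experiments. Finally, Thm. 7 is a worst-case statement: a particular sampler with larger drift may still admit accurate unbiased scores.
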